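\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{hyp}[1]{\par\smallskip\noindent\textbf{#1.}\ \itshape}{\par\smallskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Ret}{\mathrm{Ret}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\cl}{\underline{c}}
\newcommand{\cu}{\overline{c}}
\newcommand{\he}{\hat{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\Vert #1\Vert_2}

\title{A Short Convergence Proof for\\ Riemannian Stochastic Approximation}
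\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the global non-asymptotic bound of Durmus, Jim\'enez, Moulines, Said and Wai for biased stochastic approximation (SA) on a complete Riemannian manifold. A single estimate covers all four versions of the bound, in which the noise is a martingale difference or comes from a controlled Markov chain, and the update uses the exponential map or a retraction. The Markovian noise is handled by an inequality of Abel type for vectors transported along the trajectory. Only second moments of the bias enter the estimate, so the results for retractions follow by substitution. The argument removes two conditions on the stepsizes and gives a leading constant that does not depend on the retraction. It also supplies a term missing from the original Markovian constants, without which we show that the bound is false.
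\end{abstract}

\section{Introduction}

We consider the search for a zero of a vector field $h$ on a Riemannian manifold $\Theta$, when $h$ is available only as an average,
\[
h(\theta)=\int_{\X}H_\theta(x)\,\pi_\theta(\mathrm{d}x),\qquad H_\theta(x)\in\T_\theta\Theta .
\]
Here $\pi_\theta$ is a probability measure on a measurable space $\X$. Given samples $(X_k)$ and positive stepsizes $(\eta_k)$, the Riemannian version of the Robbins--Monro method \cite{RM} reads
\begin{equation}\label{eq:geo}
\theta_{k+1}=\Exp_{\theta_k}\bigl\{\eta_{k+1}\bigl(H_{\theta_k}(X_{k+1})+b_{\theta_k}(X_{k+1})\bigr)\bigr\},
\end{equation}
where $b$ is a bias. In practice $\Exp$ is often replaced by a cheaper map, called a retraction.

Asymptotic convergence for stochastic gradients was proved in \cite{Bon}, and rates for geodesically convex objectives in \cite{ZS}. Durmus, Jim\'enez, Moulines, Said and Wai \cite{D} dispensed with convexity and with boundedness of the iterates. Their main result is that, at a randomly selected iterate among the first $n$, the mean of $|h|^2$ is $\mathcal{O}(\log n/\sqrt n)$ up to a floor caused by the bias. It has four versions \cite[Theorems 4, 6, 11 and 12]{D}, one for each type of noise and of update. See also \cite[Chapter 5]{Said} for an account of exponential and retraction schemes.

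The Markovian analysis in \cite{D} follows the Euclidean one in \cite{KMMW}. It uses the Poisson equation to split the accumulated noise into five sums, which are estimated in turn. For retractions, both the descent estimate and this decomposition are redone, with separate computations for first-order and second-order retractions. Combining the Poisson equation with summation by parts is classical \cite{BMP}; see \cite{CHB} for a recent finite-time use. Alternatively, the Poisson term can be added to the Lyapunov function, as in the perturbed Lyapunov method \cite{KY}. A short argument of that kind is given in \cite{LXZ} for contractive Euclidean schemes driven by an uncontrolled chain.

The present paper keeps the Poisson equation and summation by parts. It also keeps the view of a retraction step as a biased geodesic step, taken from \cite{D} (see also \cite{Bon,KHMK}). The simplification comes from what is estimated. The contributions are as follows.
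\begin{itemize}
\item We test the noise against an arbitrary adapted sequence of tangent vectors, and bound the result by the variation of that sequence under parallel transport (Lemma~\ref{lem:abel}). This replaces the five estimates. The error at step $k$ then involves $h$ at the single point $\theta_k$. Consecutive stepsizes therefore need not be comparable, and it suffices that they be nonincreasing.
\item We measure every term, including the bias, in $L^2$. The resulting inequality (Proposition~\ref{prop:main}) is proved once. It gives the geodesic results (Theorem~\ref{th:geo}) and the retraction results (Theorem~\ref{th:ret}) in a few lines each, with no further analysis of the noise and no case distinction on the order of the retraction.
\item We compare our constants with those of \cite{D} in Section~\ref{sec:compare}. No hypothesis is added, and the rates and bias floors are the same. Our Markovian constant has one extra term, and Example~\ref{ex} shows that the constant printed in \cite{D} cannot be kept.
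\end{itemize}
No result of \cite{D} is used. From Riemannian geometry we need only the basic facts on geodesics, parallel transport, normal coordinates and cut loci found in \cite{Lee}.

\paragraph{Notations}
We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the metric and its norm, omitting the base point. For a random tangent vector $Z$, $\Vert Z\Vert_q=\E[|Z|^q]^{1/q}$. A geodesic $\gamma:[0,1]\to\Theta$, minimizing or not, has length $\ell(\gamma)=|\dot\gamma(0)|$. Parallel transport along it from $\gamma(0)$ to $\gamma(t)$ is a linear isometry, denoted by $\T^\gamma_{0t}$. For a kernel $P$, $Pf(x)=\int P(x,\mathrm{d}y)f(y)$. Finally, $\Gamma^{(q)}_n=\sum_{k=1}^n\eta_k^q$ and $\Gamma_n=\Gamma_n^{(1)}$.

\section{Geodesic SA Schemes}\label{sec:geo}

Throughout, $(X_k)_{k\in\N}$ is adapted to a filtration $(\F_k)_{k\in\N}$, $\theta_0$ is $\F_0$-measurable, and $H$ and $b$ are jointly measurable. The noise is $e_\theta(x)=H_\theta(x)-h(\theta)$. All the assumptions below are those of \cite{D}.

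\begin{hyp}{A1}
The finite-dimensional Riemannian manifold $\Theta$ is geodesically complete.
\end{hyp}
\begin{hyp}{A2}
There are a $C^1$ function $V:\Theta\to(0,\infty)$ and constants $\cl_1,\cu>0$ and $\cl_2,L\ge0$ such that, for all $\theta\in\Theta$ and all geodesics $\gamma:[0,1]\to\Theta$,
\begin{gather*}
\cl_1|h(\theta)|^2\le\cl_2-\ip{\grad V(\theta)}{h(\theta)},\qquad |\grad V(\theta)|\le\cu\,|h(\theta)|,\\
|\grad V(\gamma(1))-\T^\gamma_{01}\grad V(\gamma(0))|\le L\,\ell(\gamma).
\end{gather*}
\end{hyp}
\begin{hyp}{A3}
$|b_\theta(x)|\le b_\infty<\infty$ for all $\theta$ and $x$.
\end{hyp}
\noindent The next condition is needed only in some of the results.
\begin{hyp}{A4}
$|h(\theta)|\le h_\infty<\infty$ for all $\theta$.
\end{hyp}

Along a trajectory, set
\[
g_k=\grad V(\theta_k),\qquad h_k=h(\theta_k),\qquad e_k=e_{\theta_k}(X_{k+1}),\qquad y_k=\nn{h_k}.
\]
As in \cite{GL}, the output is $\theta_{I_n}$, where $I_n$ is independent of the trajectory and equals $k\in\{0,\dots,n\}$ with probability $\eta_{k+1}/\Gamma_{n+1}$. Thus
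\begin{equation}\label{eq:S}
\E[|h(\theta_{I_n})|^2]=S_n/\Gamma_{n+1},\qquad\text{where } S_n=\sum_{k=0}^n\eta_{k+1}y_k^2 .
\end{equation}
We bound $S_n$ for the slightly more general recursion
\begin{equation}\label{eq:gen}
\theta_{k+1}=\Exp_{\theta_k}(v_k),\qquad v_k=\eta_{k+1}(h_k+e_k+B_k),\qquad \nn{B_k}\le\beta_k<\infty,
\end{equation}
where $B_k\in\T_{\theta_k}\Theta$ is any $\F_{k+1}$-measurable vector. Let $T_k:\T_{\theta_k}\Theta\to\T_{\theta_{k+1}}\Theta$ be the parallel transport along $t\mapsto\Exp_{\theta_k}(tv_k)$. The starting point is the usual descent estimate.

\begin{lemma}\label{lem:descent}
Consider \eqref{eq:gen} under \textbf{A1}--\textbf{A2}. Suppose that $\E[V(\theta_0)]<\infty$ and that, for some constants $\sigma_0,\sigma_1\geq 0$,
\begin{equation}\label{eq:var}
\nn{e_k}^2\le\sigma_0^2+\sigma_1^2y_k^2\qquad\text{for all }k\in\N.
\end{equation}
Then $g_k,h_k,e_k,v_k$ are square integrable, and for all $n\in\N$,
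\[
\cl_1S_n\le\E[V(\theta_0)]+\cl_2\Gamma_{n+1}+\sum_{k=0}^n\eta_{k+1}\E\ip{g_k}{e_k+B_k}+\frac L2\sum_{k=0}^n\nn{v_k}^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

It remains to control the terms $\E\ip{g_k}{e_k}$. They vanish under the first of the two noise models.

\begin{hyp}{MD (Martingale setting)}
For all $k\in\N$, $\E[e_k|\F_k]=0$ and $\E[|e_k|^2|\F_k]\le\sigma_0^2+\sigma_1^2|h_k|^2$.
\end{hyp}

\begin{hyp}{MA (Markovian setting)}
Given $\F_k$, the law of $X_{k+1}$ is $P_{\theta_k}(X_k,\cdot)$, where $P$ is a Markov kernel from $\Theta\times\X$ to $\X$ and $\pi_\theta$ is the unique invariant law of $P_\theta$. There are measurable maps $w:\X\to[1,\infty)$ and $(\theta,x)\mapsto\he_\theta(x)\in\T_\theta\Theta$, and constants $e_\infty,\he_\infty,L_{\he}\ge0$ and $C_w\ge1$, such that for all $\theta$, $x$, $k$ and all geodesics $\gamma:[0,1]\to\Theta$,
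\begin{gather}
|e_\theta(x)|\le e_\infty w^{1/2}(x),\qquad |\he_\theta(x)|\le\he_\infty w^{1/2}(x),\qquad \E[w(X_{k+1})]\le C_w,\label{eq:size}\\
\he_\theta(x)-P_\theta\he_\theta(x)=e_\theta(x),\label{eq:poisson}\\
|P_{\gamma(1)}\he_{\gamma(1)}(x)-\T^\gamma_{01}P_{\gamma(0)}\he_{\gamma(0)}(x)|\le L_{\he}\,\ell(\gamma)\,w^{1/2}(x).\label{eq:lip}
\end{gather}
\end{hyp}

Under \textbf{MA} we put $\sigma_0=e_\infty C_w^{1/2}$ and $\sigma_1=0$, so that \eqref{eq:var} holds in both models. We also put $\rho=\he_\infty C_w^{1/2}$.

Abel's inequality bounds $\sum_k\xi_ke_k$ by the total variation of $(\xi_k)$ whenever the partial sums of $(e_k)$ are bounded. The next lemma is its analogue along the trajectory. It involves neither $V$ nor the stepsizes, and it is the only place where the Markov property is used.

\begin{lemma}\label{lem:abel}
Consider \eqref{eq:gen} under \textbf{A1} and \textbf{MA}. For $0\le k\le n$, let $\xi_k\in\T_{\theta_k}\Theta$ be $\F_k$-measurable and square integrable, and let $\xi_{n+1}=0$. Then
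\[
\sum_{k=0}^n\E\ip{\xi_k}{e_k}\le\rho\Bigl(\nn{\xi_0}+\sum_{k=0}^n\nn{\xi_{k+1}-T_k\xi_k}\Bigr)+L_{\he}\sum_{k=0}^n\E\bigl[w^{1/2}(X_{k+1})\,|\xi_k|\,|v_k|\bigr].
\]
\end{lemma}
\begin{proof}
Let $r_k=P_{\theta_k}\he_{\theta_k}(X_k)=\E[\he_{\theta_k}(X_{k+1})|\F_k]$. By \eqref{eq:size} and Jensen's inequality, $\nn{r_k}\le\rho$. By \eqref{eq:poisson} and \eqref{eq:lip} at $x=X_{k+1}$,
\[
e_k=\he_{\theta_k}(X_{k+1})-T_k^{-1}r_{k+1}+d_k,\qquad\text{with } |d_k|\le L_{\he}\,w^{1/2}(X_{k+1})\,|v_k| .
\]
The vector $d_k$ is square integrable because the other three terms are. Pairing with $\xi_k$ and summing,
\begin{align*}
\sum_{k=0}^n\E\ip{\xi_k}{e_k-d_k}&=\sum_{k=0}^n\E\bigl[\ip{\xi_k}{r_k}-\ip{T_k\xi_k}{r_{k+1}}\bigr]\\
&=\E\ip{\xi_0}{r_0}+\sum_{k=0}^n\E\ip{\xi_{k+1}-T_k\xi_k}{r_{k+1}} .
\end{align*}
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

The results of \cite{D} concern three settings. To each we attach constants $C_0$, $D$ and an affine function $K$.
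\begin{itemize}
\item[(I)] \textbf{MD} holds. Then $C_0=D=0$ and $K\equiv0$.
\item[(II)] \textbf{MA} holds and $w\le w_\infty<\infty$. Then $C_0=\cu\he_\infty$ and
\begin{align*}
D&=(L+\cu)\he_\infty C_w+\cu L_{\he}w_\infty(1+e_\infty+\textstyle\sup_k\beta_k),\\
K(t)&=L\he_\infty/4+L\he_\infty C_w(e_\infty+t)+\cu L_{\he}C_w(e_\infty+t).
\end{align*}
\item[(III)] \textbf{MA} and \textbf{A4} hold. Then $C_0=\cu\he_\infty$ and
\begin{align*}
D&=(L+\cu)\he_\infty C_w,\\
K(t)&=L\he_\infty/4+L\he_\infty C_w(e_\infty+t)+\cu L_{\he}C_wh_\infty(h_\infty+e_\infty+t).
\end{align*}
\end{itemize}
In each setting, let $C(t)=(3L/2)(\sigma_0^2+t^2)+K(t)$. We call the stepsizes \emph{admissible} if
\begin{equation}\label{eq:step}
\{6L(1+\sigma_1^2)+4D\}\,\eta_k\le\cl_1\qquad\text{for all }k\ge1,
\end{equation}
and if, in (II) and (III), they are nonincreasing. Applying Lemma~\ref{lem:abel} to $\xi_k=\eta_{k+1}g_k$ and inserting the result in Lemma~\ref{lem:descent} gives the estimate behind both of our theorems.

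\begin{proposition}\label{prop:main}
Consider \eqref{eq:gen} under \textbf{A1}--\textbf{A2}, in one of the settings (I)--(III), with admissible stepsizes and $\E[V(\theta_0)]<\infty$. For all $n\in\N$,
\[
\frac{3\cl_1}{4}S_n\le\E[V(\theta_0)]+C_0+\cl_2\Gamma_{n+1}+\sum_{k=0}^n\eta_{k+1}^2C(\beta_k)+\sum_{k=0}^n\eta_{k+1}\E\ip{g_k}{B_k}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}\label{th:geo}
Consider \eqref{eq:geo} under \textbf{A1}--\textbf{A3}, in one of the settings (I)--(III), with $\beta_k=b_\infty$ and admissible stepsizes. For all $n\in\N$,
\[
\E[|h(\theta_{I_n})|^2]\le\frac{2\{\E[V(\theta_0)]+C_0+C(b_\infty)\Gamma^{(2)}_{n+1}\}}{\cl_1\Gamma_{n+1}}+2\Bigl(\frac{\cu\,b_\infty}{\cl_1}\Bigr)^2+\frac{2\cl_2}{\cl_1}.
\]
\end{theorem}
\begin{proof}
We may assume $\E[V(\theta_0)]<\infty$. For $B_k=b_{\theta_k}(X_{k+1})$ we have
\[
\E\ip{g_k}{B_k}\le\cu\,b_\infty y_k\le\cl_1y_k^2/4+\cu^2b_\infty^2/\cl_1 .
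\]
Insert this in Proposition~\ref{prop:main}, subtract $\cl_1S_n/4$ from both sides, and use \eqref{eq:S}.
\end{proof}

For $\eta_k=\eta_1/\sqrt k$, the first term of the bound is $\mathcal{O}(\log n/\sqrt n)$.

\section{Retraction SA Schemes}\label{sec:ret}

We now replace $\Exp$ by a smooth map $\Ret:\T\Theta\to\Theta$:
\begin{equation}\label{eq:ret}
\theta_{k+1}=\Ret_{\theta_k}(\eta_{k+1}U_k),\qquad U_k=H_{\theta_k}(X_{k+1})+b_{\theta_k}(X_{k+1}).
\end{equation}

\subsection{The Retraction Error}

\begin{hyp}{R1}
For all $(\theta,u)\in\T\Theta$, $\Ret_\theta(0)=\theta$, $\mathrm{D}\Ret_\theta(0)=\mathrm{Id}$, and $\Ret_\theta(u)$ lies outside the cut locus of $\theta$. The isometries of $\Theta$ act transitively, and each isometry $\psi$ satisfies $\psi(\Ret_\theta(u))=\Ret_{\psi(\theta)}(\mathrm{D}\psi_\theta u)$.
\end{hyp}

Under \textbf{A1} and \textbf{R1}, $\Phi_\theta=\Exp_\theta^{-1}\circ\Ret_\theta$ is a smooth map of $\T_\theta\Theta$ into itself. The following condition is the first-order assumption of \cite{D} when $p=2$, and its second-order assumption when $p=3$.

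\begin{hyp}{R2($p$)}
For each $\theta$ there is $\mathcal{L}(\theta)<\infty$ such that $|\mathrm{D}^p\Phi_\theta(tu)[u,\dots,u]|\le\mathcal{L}(\theta)|u|^p$ for all $u\in\T_\theta\Theta$ and $t\in[0,1]$. If $p=3$, the curves $t\mapsto\Ret_\theta(tu)$ also have zero covariant acceleration at $t=0$.
\end{hyp}

Fix any $\tilde\theta\in\Theta$ and write $\mathcal{L}=\mathcal{L}(\tilde\theta)$. The next estimate and its proof are due to \cite{D}; we include the proof to be self-contained.

\begin{lemma}\label{lem:ret}
Assume \textbf{A1}, \textbf{R1} and \textbf{R2}$(p)$ with $p\in\{2,3\}$. Then $|\Phi_\theta(u)-u|\le\mathcal{L}|u|^p/p!$ for all $(\theta,u)\in\T\Theta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:retlem}.
\end{proof}

\subsection{Convergence of Retraction Schemes}

By Lemma~\ref{lem:ret}, \eqref{eq:ret} is an instance of \eqref{eq:gen} with $\beta_k=b_\infty+\mathcal{O}(\eta_{k+1}^{p-1})$, provided the noise has bounded moments of order $2p$. Proposition~\ref{prop:main} then applies as it stands.

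\begin{theorem}\label{th:ret}
Consider \eqref{eq:ret} under \textbf{A1}--\textbf{A4}, \textbf{R1} and \textbf{R2}$(p)$ with $p\in\{2,3\}$, in setting (I) or (III), with admissible stepsizes. Suppose that $\sup_k\Vert e_k\Vert_{2p}\le m<\infty$, and let $\mu=\mathcal{L}(h_\infty+b_\infty+m)^p/p!$. For all $n\in\N$,
\[
\E[|h(\theta_{I_n})|^2]\le\frac{2\{\E[V(\theta_0)]+C_0+C(b_\infty)\Gamma^{(2)}_{n+1}+R_{n+1}\}}{\cl_1\Gamma_{n+1}}+\frac{2(\cu\,h_\infty b_\infty+\cl_2)}{\cl_1},
\]
where, with $C'$ the derivative of $C$,
\[
R_{n+1}=C'(b_\infty)\,\mu\,\Gamma^{(p+1)}_{n+1}+(\cu^2/\cl_1)\,\mu^2\,\Gamma^{(2p-1)}_{n+1}+(3L/2)\,\mu^2\,\Gamma^{(2p)}_{n+1}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ret}.
\end{proof}

The retraction enters only through $R_{n+1}$, which is $\mathcal{O}(\Gamma_{n+1}^{(p+1)})$ for bounded stepsizes. In particular the rate is that of Theorem~\ref{th:geo}.

\section{Comparison with the Original Bounds}\label{sec:compare}

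This section matches the two theorems with the four statements of \cite{D}. It plays no role in the proofs.

\paragraph{Geodesic schemes}
In setting (I), Theorem~\ref{th:geo} is exactly \cite[Theorem 4]{D}.

Settings (II) and (III) correspond to \cite[Theorem 6]{D}. That result also assumes $\eta_k\le a_1\eta_{k+1}$ and $\eta_k-\eta_{k+1}\le a_2\eta_k^2$, where necessarily $a_1\ge1$. It has the same form as Theorem~\ref{th:geo}, with $\cu\he_\infty(2+\eta_1)$, $D_{\he}$ and $C_{\he}$ in place of $C_0$, $D$ and $C(b_\infty)$. The constant $D_{\he}$ is obtained from $D$ by adding $2\cu a_2$ and, in (II), multiplying $e_\infty+b_\infty$ by $a_1$. The constant $C_{\he}$ is obtained from $C(b_\infty)$ by deleting $L\he_\infty/4$ and, in (III), enlarging $h_\infty(e_\infty+b_\infty)$ to $(a_1h_\infty^2+1)(e_\infty+b_\infty)$. Hence
\[
C_0\le\cu\he_\infty(2+\eta_1),\qquad D\le D_{\he},\qquad C(b_\infty)\le C_{\he}+L\he_\infty/4 .
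\]
The last term is the cost of bounding a quantity linear in $|h|$ by a quadratic one. It is omitted in \cite{D}, in the estimate of the sum called $A_3$ there.

\paragraph{Retraction schemes}
In \cite[Theorem 11]{D}, the conditional moments of $e_k$ of order $j\le2p$ are bounded by constants $\mathrm{m}_{(j)}$. So $m$ is finite, and we may take $\sigma_0^2=\mathrm{m}_{(2)}$ and $\sigma_1=0$. In \cite[Theorem 12]{D}, $\sup_k\E[w^3(X_{k+1})]<\infty$, so $m$ is finite by \eqref{eq:size}. Theorem~\ref{th:ret} therefore applies in both cases, and it has the same floor.

For the other constants we refer to the values reached in the proofs of \cite{D}, since the statements contain misprints: a stray factor $2/\cl_1$ in $C_R^{(2)}$, and a stray inverse in the Markovian stepsize bound. Those proofs require $\eta_k\le\cl_1/(8L)$ and $\eta_k\le\cl_1/(8L+4D_{\he})$ respectively, and these conditions imply \eqref{eq:step}. Their coefficient of $\Gamma^{(2)}_{n+1}$ is at least $C(b_\infty)$ in (I), and at least $C(b_\infty)-L\he_\infty/4$ in (III). Our remainder is not the same expression as theirs. It has the order $\mathcal{O}(\Gamma^{(3)}_{n+1})$ asserted in \cite{D}, and the smaller order $\mathcal{O}(\Gamma^{(4)}_{n+1})$ when $p=3$. In setting (I) with $p=2$, \cite{D} trades a larger coefficient of $\Gamma^{(2)}_{n+1}$ for a remainder of order $\Gamma^{(4)}_{n+1}$; Appendix~\ref{app:variant} recovers this variant too.

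\medskip
The following example shows that the Markovian bounds fail if the term $L\he_\infty/4$ is dropped.

\begin{example}\label{ex}
Let $\Theta=\mathbb{C}$ be flat, $\Ret=\Exp$, $b=0$ and $\eta_k=1$, so that $\mathcal{L}=0$, $a_1=1$ and $a_2=0$. Let $q=\exp(2\pi\mathrm{i}/N)$ with $N\ge2$, and $X_k=q^k$. This is a Markov chain on the $N$-th roots of unity whose only invariant law is uniform. Define $\alpha$ by $1/\alpha=1/(q-1)-9$, so that $\operatorname{Re}(1/\alpha)=-19/2$. For $\varepsilon>0$, set
\[
V(\theta)=\sqrt{1+|\theta|^2},\qquad h=\alpha\sqrt{1+\varepsilon^2}\,\grad V,\qquad \he_\theta(x)=9\varepsilon\alpha x,\qquad e_\theta=(1-q)\he_\theta .
\]
Then \textbf{A4} holds, and \textbf{MA} holds with $w=C_w=1$, $L_{\he}=0$, $\he_\infty=9\varepsilon|\alpha|$ and $e_\infty=|1-q|\he_\infty$. For small $\varepsilon$, \textbf{A2} holds with $L=1$, $\cl_1=9$, $\cu=1/|\alpha|$ and any $\cl_2>0$. For small $\varepsilon$ we also have $D_{\he}=(1+\cu)\he_\infty\le1/4$, so the stepsize conditions of \cite{D} are met.

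Since $1+\alpha+9\alpha(1-q)=q$, the sequence $\theta_k=\varepsilon q^{k+1}$ solves \eqref{eq:geo}. Along it, $|h(\theta_k)|^2=\he_\infty^2/81$ for all $k$. Yet as $n\to\infty$, the bounds of \cite[Theorems 6 and 12]{D} have limits at most
\[
\tfrac29\bigl\{\he_\infty^2\bigl(|1-q|+2|1-q|^2\bigr)+\cl_2\bigr\}.
\]
This is less than $\he_\infty^2/81$ if we choose $N$ large, then $\varepsilon$ small, and then $\cl_2$ small.
\end{example}

\appendix

\section{Proofs for Section~\ref{sec:geo}}

In the appendices, all sums run over $0\le k\le n$.

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

The geodesic $\gamma(t)=\Exp_\theta(tv)$ has velocity $\T_{0t}^\gamma v$, and its restriction to $[0,t]$ has length $t|v|$. By \textbf{A2},
\begin{equation}\label{eq:taylor}
\begin{aligned}
&V(\Exp_\theta v)-V(\theta)-\ip{\grad V(\theta)}{v}\\
&\qquad=\int_0^1\ip{\grad V(\gamma(t))-\T^\gamma_{0t}\grad V(\theta)}{\T^\gamma_{0t}v}\,\mathrm{d}t\le\frac L2|v|^2 .
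\end{aligned}
\end{equation}

We first check integrability. Taking $\theta=\theta_0$ and $v=-g_0/(L+1)$, and using $V>0$, gives $|g_0|^2\le2(L+1)V(\theta_0)$. So $g_0\in L^2$. If $g_k\in L^2$, then $h_k\in L^2$ because $\cl_1|h_k|^2\le\cl_2+|g_k||h_k|$. Then $e_k,v_k\in L^2$ by \eqref{eq:var}, and $g_{k+1}\in L^2$ because $|g_{k+1}|\le|g_k|+L|v_k|$.

Summing \eqref{eq:taylor} along the trajectory gives
\[
0<V(\theta_{n+1})\le V(\theta_0)+\sum\eta_{k+1}\ip{g_k}{h_k+e_k+B_k}+\frac L2\sum|v_k|^2 .
\]
Now use $\ip{g_k}{h_k}\le\cl_2-\cl_1|h_k|^2$ and take expectations.\qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

We claim that
\begin{equation}\label{eq:noise}
\sum\eta_{k+1}\E\ip{g_k}{e_k}\le C_0+D\eta_1S_n+\sum\eta_{k+1}^2K(\beta_k).
\end{equation}
Given this, insert \eqref{eq:noise} and $\nn{v_k}^2\le3\eta_{k+1}^2\{(1+\sigma_1^2)y_k^2+\sigma_0^2+\beta_k^2\}$ in Lemma~\ref{lem:descent}. By \eqref{eq:step}, the terms in $y_k^2$ on the right add up to at most $\cl_1S_n/4$, and the proposition follows.

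In setting (I), both sides of \eqref{eq:noise} are zero. Otherwise, take $\xi_k=\eta_{k+1}g_k$ for $k\le n$ in Lemma~\ref{lem:abel}. Let $\delta_k=\eta_{k+1}-\eta_{k+2}$ for $k<n$, and $\delta_n=\eta_{n+1}$. Then $0\le\delta_k\le\eta_{k+1}$, $\sum\delta_k=\eta_1$, and
\[
\xi_{k+1}-T_k\xi_k=(\eta_{k+1}-\delta_k)(g_{k+1}-T_kg_k)-\delta_kT_kg_k .
\]
By \textbf{A2}, the $L^2$ norm of this vector is at most $L\eta_{k+1}\nn{v_k}+\cu\delta_ky_k$, and $\nn{\xi_0}\le\cu\eta_1y_0$. Both $\eta_1y_0$ and, by Cauchy--Schwarz, $\sum\delta_ky_k$ are at most $(\eta_1S_n)^{1/2}$. Put $z_k=\nn{w^{1/2}(X_{k+1})h_k}$ and $s_k=e_\infty+\beta_k$. Since $\nn{v_k}\le\eta_{k+1}(y_k+C_w^{1/2}s_k)$, Lemma~\ref{lem:abel} gives
\[
\sum\eta_{k+1}\E\ip{g_k}{e_k}\le2\cu\rho(\eta_1S_n)^{1/2}+\sum\eta_{k+1}^2(L\rho+\cu L_{\he}z_k)(y_k+C_w^{1/2}s_k).
\]
Here $\rho=\he_\infty C_w^{1/2}$. Moreover $z_k\le w_\infty^{1/2}y_k$ in (II), while $z_k\le C_w^{1/2}h_\infty$ and $y_k\le h_\infty$ in (III). By Young's inequality,
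\begin{align*}
2\cu\rho(\eta_1S_n)^{1/2}&\le\cu\he_\infty(1+C_w\eta_1S_n),\\
L\rho\,(y_k+C_w^{1/2}s_k)&\le L\he_\infty(C_wy_k^2+1/4+C_ws_k),\\
z_k(y_k+C_w^{1/2}s_k)&\le\begin{cases}w_\infty(1+s_k)y_k^2+C_ws_k&\text{in (II)},\\ C_wh_\infty(h_\infty+s_k)&\text{in (III)}.\end{cases}
\end{align*}
Together with $\sum\eta_{k+1}^2y_k^2\le\eta_1S_n$, these bounds give \eqref{eq:noise}.\qed

\section{Proofs for Section~\ref{sec:ret}}

\subsection{Proof of Lemma~\ref{lem:ret}}\label{app:retlem}

An isometry $\psi$ commutes with $\Ret$ and maps minimizing geodesics to minimizing geodesics. Hence $\Phi_{\psi(\theta)}(\mathrm{D}\psi_\theta u)=\mathrm{D}\psi_\theta\Phi_\theta(u)$, and by transitivity we may assume $\theta=\tilde\theta$. The curve $c(t)=\Phi_\theta(tu)$ is $t\mapsto\Ret_\theta(tu)$ in normal coordinates at $\theta$. By \textbf{R1}, $c(0)=0$ and $c'(0)=u$. The Christoffel symbols vanish at the origin of these coordinates, so $c''(0)$ is the initial covariant acceleration, which is zero if $p=3$. For either $p$, Taylor's formula gives $|c(1)-u|\le\sup_{[0,1]}|c^{(p)}|/p!\le\mathcal{L}|u|^p/p!$.\qed

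\subsection{Proof of Theorem~\ref{th:ret}}\label{app:ret}

We may assume $\E[V(\theta_0)]<\infty$. Since $\Ret_\theta=\Exp_\theta\circ\Phi_\theta$, the scheme \eqref{eq:ret} is \eqref{eq:gen} with
\[
B_k=b_{\theta_k}(X_{k+1})+\Delta_k,\qquad\Delta_k=\eta_{k+1}^{-1}\Phi_{\theta_k}(\eta_{k+1}U_k)-U_k .
\]
Let $\tau_k=\mu\,\eta_{k+1}^{p-1}$. By Lemma~\ref{lem:ret} and Minkowski's inequality, $\nn{\Delta_k}\le\mathcal{L}\,\eta_{k+1}^{p-1}\Vert U_k\Vert_{2p}^p/p!\le\tau_k$. We can therefore take $\beta_k=b_\infty+\tau_k$, and
\begin{align*}
\E\ip{g_k}{B_k}&\le\cu\,y_k(b_\infty+\tau_k)\le\cu\,h_\infty b_\infty+\cl_1y_k^2/4+\cu^2\tau_k^2/\cl_1,\\
C(\beta_k)&=C(b_\infty)+C'(b_\infty)\tau_k+(3L/2)\tau_k^2 .
\end{align*}
Insert both lines in Proposition~\ref{prop:main}, subtract $\cl_1S_n/4$ from both sides, and use \eqref{eq:S}.\qed

\subsection{A variant for first-order retractions}\label{app:variant}

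This variant serves only the comparison in Section~\ref{sec:compare}. Take setting (I) with $p=2$ and $\sigma_1=0$, and suppose that $12\cu h_\infty\mathcal{L}\eta_k\le\cl_1$ for all $k$, as is required in \cite[Theorem 11]{D}. Lemma~\ref{lem:ret} gives $\E|\Delta_k|\le3\mathcal{L}\eta_{k+1}(y_k^2+\sigma_0^2+b_\infty^2)$. Since $|g_k|\le\cu h_\infty$, the two lines above may be replaced by
\begin{align*}
\E\ip{g_k}{B_k}&\le\cu\,h_\infty b_\infty+\cl_1y_k^2/4+3\cu h_\infty\mathcal{L}\,\eta_{k+1}(\sigma_0^2+b_\infty^2),\\
C(\beta_k)&\le2L(\sigma_0^2+b_\infty^2)+6L\tau_k^2 .
\end{align*}
Theorem~\ref{th:ret} then holds with $(2L+3\cu h_\infty\mathcal{L})(\sigma_0^2+b_\infty^2)$ in place of $C(b_\infty)$, and with $R_{n+1}=6L\mu^2\Gamma_{n+1}^{(4)}$.

\end{document}
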